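# Local minima of the cross-validation criterion for Bernstein estimators of cumulative distribution functions, with complete or missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree $m$ of a Bernstein estimator of a cumulative distribution function (CDF) can be chosen by least-squares cross-validation (LSCV). We ask whether the search can stop at the first local minimum of the criterion. For smooth nonuniform densities, with complete data or with responses missing at random, it cannot. Asymptotically, between a quarter and a half of all candidate degrees are local minima, and we find the exact proportion. The first one occurs at an explicit multiple of $\sqrt{n/\log n}$, far below the optimal order $n^{2/3}$. The resulting integrated squared error has exact order $(\log n)/n$, which is worse than not smoothing at all. The global minimizer escapes this effect: it is asymptotically normal about the optimal degree and retains the full second-order gain of smoothing. Finally, the criterion is asymptotically unimodal along the perfect cubes, and descent along the cubes has the same limit law and second-order risk as exhaustive search.

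## 1. Introduction

Smoothing the empirical CDF with Bernstein polynomials gives a monotone estimator that respects a bounded support. The estimator was studied by Babu et al. (2002). Leblanc (2012) showed that a degree of order $n^{2/3}$ lowers the mean integrated squared error (MISE) by a term of order $n^{-4/3}$; see Ouimet (2021) for the corrected constant. Gharbi et al. (2025) extended this theory to responses missing at random (MAR) through inverse probability weighting (IPW), with known or estimated propensities.

Less is known about choosing the degree. Dutta (2016) obtained consistency and rates for degrees selected from an interval proportional to $n^{2/3}$. Gharbi et al. (2025) use the Bernstein version of the criterion of Bowman et al. (1998). They argue heuristically, by identifying $m^{-1/2}$ with a kernel bandwidth, that its minimizer is equivalent to the optimal degree. Lyu et al. (2026) use a similar criterion for Szász–Mirakyan estimators.

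The shape of cross-validation curves has been studied for other smoothers. For kernel density estimators, Hall and Marron (1987) proved that the minimizer is asymptotically normal, and Hall and Marron (1991) studied the number of local minima. A common recommendation in that setting is to use the largest locally minimizing bandwidth (see Park and Marron, 1990). For nested trigonometric series, Maillard (2021) approximated the criterion near its optimum by a convex function plus a time-changed Brownian motion.

The Bernstein counterpart of the largest locally minimizing bandwidth is the smallest locally minimizing degree. This rule is tempting, because one evaluation of the criterion takes $O(m^2+nm)$ operations. To our knowledge, neither the rule nor the local minima of the Bernstein criterion have been analyzed. We show that the kernel analogy fails here. Raising $m$ by one moves the whole mesh $\{k/m\}$, and the effect on an observation $Y$ is governed by the Sturmian sequence $\lceil (m+1)Y\rceil-\lceil mY\rceil$ of Morse and Hedlund (1940). This noise is small compared with the depth of the criterion, but large compared with its slope.

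Section 2 defines the estimators and the selection rules. Section 3 treats the local minima, then descent, then the two rules that succeed. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2. The setup

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent and identically distributed. The covariate $X_i$ has mass function $p$. The response $Y_i\in[0,1]$ has CDF $F$, density $f$, and conditional density $f_x$ given $X_i=x$. It is observed when $\delta_i=1$, and $\mathsf P(\delta_i=1\mid X_i,Y_i)=\pi(X_i)$. Complete data correspond to $\pi(\cdot)\equiv1$.

Put $b_{m,k}(y)=\binom mk y^k(1-y)^{m-k}$ and $\mathcal B_m\phi=\sum_{k=0}^m\phi(k/m)b_{m,k}$. Given weights $W_i=\delta_iw(X_i)$, define
$$F_n(y)=\frac1n\sum_{i=1}^nW_i\mathbf 1_{\{Y_i\le y\}},\qquad F_{n,m}=\mathcal B_mF_n.$$
The *pseudo* estimator uses $w=w_0:=1/\pi(\cdot)$. The *feasible* estimator uses $w=\widehat w:=1/\widehat\pi(\cdot)$, where $\widehat\pi(x)$ is the observed fraction in cell $x$. We set $\widehat w(x)=0$ if that cell has no observed response. The criterion of Gharbi et al. (2025) is
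$$\mathrm{LSCV}(m)=\int_0^1F_{n,m}^2-\frac2n\sum_{i=1}^nW_i\int_{Y_i}^1\mathcal B_mF_n^{(-i)},\qquad F_n^{(-i)}(y)=\frac{nF_n(y)-W_i\mathbf 1_{\{Y_i\le y\}}}{n-1}.$$

We compare three rules, with deterministic starting values $m_1$ and $j_1$.

- *Descent:* $m^\dagger$ is the first $m\ge m_1$ with $\mathrm{LSCV}(m+1)\ge\mathrm{LSCV}(m)$.
- *Exhaustive search:* $m^\star$ is the smallest minimizer of LSCV over all positive integers.
- *Descent along the cubes:* $m^\circ=j^3$ for the first $j\ge j_1$ with $\mathrm{LSCV}((j+1)^3)\ge\mathrm{LSCV}(j^3)$.

A rule that returns no degree is assigned the value $n$.

## 3. Results

Every result below holds for both the pseudo and the feasible estimator, with the same constants.

**Assumptions.**

- (A1) The covariate takes finitely many values $x$, each with $p(x)>0$ and $\pi(x)>0$.
- (A2) Each $f_x$ is twice continuously differentiable on $[0,1]$.
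- (A3) The density $f$ is not constant.

**Notation.** Unmarked integrals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on $[0,1]$. Without an argument, $\pi$ is the usual constant. We write $\Delta a_m=a_{m+1}-a_m$, and $a\ll b$ means $a=O(b)$. Let
$$v(y)=y(1-y),\qquad g=\sum_x\frac{p(x)}{\pi(x)}f_x,\qquad B=\tfrac12vf',\qquad V=g\sqrt{v/\pi},$$
$$A_B=\int B^2,\qquad A_V=\int V,\qquad \Gamma=\int vgB^2,\qquad m_{\rm opt}=(4nA_B/A_V)^{2/3}.$$
These four quantities are positive, and $m_{\rm opt}$ is the optimal degree of Gharbi et al. (2025).

Put $\beta_m=\mathcal B_mF-F$. Let $m_F$ be the smallest integer from which $\|\beta_m\|$ is strictly decreasing. Lemma 9 shows that $m_F$ is finite, and that $m_F=1$ when $f$ is monotone. Finally, let $M_m=\mathsf E\|F_{n,m}-F\|^2-\mathsf E\|F_n-F\|^2$, computed for the pseudo estimator, and
$$\tau_m=n^{-1/2}m^{-2}+n^{-1}m^{-5/4}.$$

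### 3.1 Asymptotic properties of the LSCV curve

We first describe the noise in the increments of the criterion. For $j\ge0$ and $0\le u<\infty$, set
$$\gamma_j(y)=2\sum_{l\ge1}\frac{\sin^2(\pi ly)}{\pi^2l^2}\cos(2\pi ljy),\qquad q_u=g\,(B^2+\kappa_0u^{3/2}V),\qquad q_\infty=gV,$$
where $\kappa_0=\sqrt6-\sqrt2-1>0$.

**Proposition 1 (Increments).** *Assume (A1)–(A3). Let $n^{1/4}\le m\le n$ and $m/n^{2/3}\to u\in[0,\infty]$. The finite-dimensional distributions of*
$$\big(\tau_m^{-1}\{\Delta\mathrm{LSCV}(m+j)-\Delta M_{m+j}\}\big)_{j\ge0}$$
*converge to those of a centered stationary Gaussian sequence $(G_j)$. Its autocovariance function is a positive multiple of $j\mapsto\int q_u\gamma_j$.*

The drift $\Delta M_m$ is $o(\tau_m)$ as soon as $m/\sqrt n\to\infty$. In that range, the noise alone decides whether the curve rises or falls. Define
$$\varrho(u)=\frac14+\frac1{2\pi}\arcsin\frac{\int q_u(y)\min(y,1-y)^2\,dy}{\int q_u(y)\,y(1-y)\,dy}\in\Big(\frac14,\frac12\Big).$$

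**Theorem 2 (Number of local minima).** *Assume (A1)–(A3). Let $N\le n$, $N/\sqrt n\to\infty$ and $N/n^{2/3}\to u\in[0,\infty]$. Then*
$$\frac1N\,\#\{2\le m\le N:\ \mathrm{LSCV}(m)<\mathrm{LSCV}(m\pm1)\}\ \xrightarrow{\ \mathsf P\ }\ \int_0^1\varrho(us)\,ds.$$

### 3.2 Asymptotic properties of $m^\dagger$

Descent stops slightly before the noise typically overtakes the drift, because one large fluctuation is enough to stop it. This costs the root-$n$ rate.

**Theorem 3 (First local minimum).** *Assume (A1)–(A3), and let $m_F\le m_1=o(\sqrt{n/\log n})$. Then*
$$m^\dagger\sqrt{\frac{\log n}{n}}\ \xrightarrow{\ \mathsf P\ }\ \frac{A_B}{\sqrt\Gamma},\qquad \frac n{\log n}\,\|F_{n,m^\dagger}-F\|^2\ \xrightarrow{\ \mathsf P\ }\ \frac\Gamma{A_B}.$$

**Remark 1.** Take complete data and $f(y)=2y$, so that $A_B=1/30$ and $\Gamma=1/140$. Descent from $m_1=1$ has integrated squared error equivalent to $3\log n/(14n)$, whereas the empirical CDF has MISE $2/(15n)$. Here $\varrho(0)=1/4+\arcsin(29/48)/(2\pi)\approx0.353$.

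Looking a fixed number $L$ of steps ahead does not restore the rate. Let $m_L^\dagger$ be the first $m\ge m_1$ with $\mathrm{LSCV}(m)\le\mathrm{LSCV}(m+j)$ for all $1\le j\le L$.

**Corollary 4 (Fixed look-ahead).** *Assume (A1)–(A3). For every fixed $L$ and every $1\le m_1=o(\sqrt n)$, we have $n\|F_{n,m_L^\dagger}-F\|^2\to\infty$ in probability.*

### 3.3 Asymptotic properties of $m^\star$ and $m^\circ$

The next theorem proves the consistency predicted by Gharbi et al. (2025), with no restriction on the search range, and adds the limit law. It also shows that $O(n^{2/9})$ evaluations of the criterion suffice. Put $\kappa_1=1/2+1/\sqrt8-\sqrt{2/3}$.

**Theorem 5 (Unimodality and asymptotic normality).** *Assume (A1)–(A3), and let $m_F\le j_1^3=o(n^{2/3})$ for large $n$, for example $j_1=\lceil\log n\rceil$. With probability tending to one, the restriction of LSCV to the cubes in $[m_F,n]$ is decreasing up to $m^\circ$ and nondecreasing afterwards. Moreover, for $\widehat m=m^\star$ and for $\widehat m=m^\circ$,*
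$$m_{\rm opt}^{1/4}\Big(\frac{\widehat m}{m_{\rm opt}}-1\Big)\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\ \frac{32\kappa_1}{9A_V^2}\int vgV\Big).$$

Consistency alone does not determine the risk. The loss contains a random term of order $n^{-7/6}$ that depends on $m$, and this is larger than the gain from smoothing. The full gain nevertheless survives.

**Corollary 6 (Mean integrated squared error).** *Under the conditions of Theorem 5, for $\widehat m=m^\star$ and for $\widehat m=m^\circ$,*
$$\mathsf E\|F_{n,\widehat m}-F\|^2=\mathsf E\|F_n-F\|^2-\lambda n^{-4/3}+o(n^{-4/3}),\qquad \lambda=\Big(\frac{27A_V^4}{256A_B}\Big)^{1/3}.$$

## 4. Summary and outlook

The Bernstein criterion resembles a kernel criterion only on a coarse scale. Its global minimizer is reliable, but comparing neighboring degrees leads to an estimator that is asymptotically worse than $F_n$ by an unbounded factor. Comparing consecutive cubes removes the difficulty. Estimating the propensities lowers the first-order variance of the estimator (Gharbi et al., 2025), but it does not reduce the roughness of the criterion.

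The results are asymptotic, and we report no simulations. Convergence in Theorem 3 and in the unimodality statement may be slow. Assumption (A2) excludes unbounded densities, such as the $\mathrm{Beta}(0.9,0.9)$ density in the experiments of Gharbi et al. (2025). That case and the uniform case are not treated here.

## 5. Proofs

Constants $c,C>0$ do not depend on $n$, $m$ or points of $[0,1]$. We use the stochastic domination notation of Erdős et al. (2013). Thus $\xi\prec a$, or $\xi=O_\prec(a)$, means that for all $\varepsilon,A>0$ we have $\mathsf P(|\xi|>n^\varepsilon a)\le n^{-A}$ for large $n$, uniformly in the indices involved. By a union bound, such estimates hold simultaneously for all $m\le2n$. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$.

The inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz, applied in each cell, give
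$$\max_x|\widehat w(x)-w_0(x)|\prec n^{-1/2},\qquad \|F_n-F\|_\infty\prec n^{-1/2},\qquad \|F_n-F\|_\infty=O_{\mathsf P}(n^{-1/2}),\tag{5.1}$$
for both estimators. Put $S_m=m^{-2}+n^{-1}m^{-1/2}$. The weighted arithmetic–geometric mean inequality gives
$$n^{-1}m^{-3/4}\le n^{-1/6}S_m,\qquad n^{-1}m^{-5/4}\le n^{-1/2}S_m.\tag{5.2}$$

### 5.1 Technical lemmas

For $t\in(0,1)$, write $k=\lceil mt\rceil$, $J_k=((k-1)/m,k/m]$ and $a_k=k/(m+1)\in J_k$. Let
$$I_t=\mathbf 1_{[t,\infty)},\qquad K_{m,t}=\mathcal B_mI_t,\qquad R_{m,t}=K_{m,t}-I_t,$$
$$e_m(t)=\lceil(m+1)t\rceil-\lceil mt\rceil-t,\qquad s_m(t)=\mathbf 1_{\{t>a_k\}}-a_k=e_m(t)+O(m^{-1}).$$
The function $K_{m,t}(y)=\mathsf P\{\mathrm{Bin}(m,y)\ge k\}$ is the CDF of a variable $T_{m,t}\sim\mathrm{Beta}(k,m+1-k)$.

The first identity below is the classical formula for consecutive Bernstein polynomials (Temple, 1954), specialized to an indicator.

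**Lemma 7.**

(i) *$\Delta K_{m,t}=-s_m(t)\,b_{m+1,k}$, and*
$$\int_{J_k}s_m=0,\qquad\int_{J_k}t\,s_m(t)\,dt=\frac{v(a_k)}{2m^2},\qquad\int_{J_k}s_m^2=\frac{v(a_k)}m.$$

(ii) *$|R_{m,t}(y)|\le e^{-2m(y-t)^2}$, and $\langle\phi,R_{m,t}\rangle\ll m^{-1}$ for each fixed Lipschitz function $\phi$.*

(iii) *The $L^1(\mathbb R)$ distance between the CDFs of $T_{m,t}$ and $\mathcal N(t,v(t)/m)$ is $O(m^{-1})$.*

*Proof.* (i) Condition on the last Bernoulli trial. If $t\le a_k$, the difference is $y\,b_{m,k-1}(y)=a_kb_{m+1,k}(y)$. If $t>a_k$, it is $-(1-y)b_{m,k}(y)=-(1-a_k)b_{m+1,k}(y)$. The set $\{t>a_k\}$ occupies the last fraction $a_k$ of $J_k$, which gives the three integrals.

(ii) The first bound is Hoeffding's inequality. It implies $\int|y-t|\,|R_{m,t}(y)|\,dy\ll m^{-1}$. Also $\int R_{m,t}=t-a_k\ll m^{-1}$, and the second bound follows.

(iii) This distance is the Wasserstein distance $d_1$. For independent centered variables $\xi_i$ of total variance $\sigma^2$, Goldstein (2010) gives
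$$d_1\Big(\sum\xi_i,\mathcal N(0,\sigma^2)\Big)\le\sigma^{-2}\sum\mathsf E|\xi_i|^3.$$
Write $a=a_k$ and $T_{m,t}=\xi/(\xi+\xi')$, where $\xi$ and $\xi'$ are independent sums of $k$ and $m+1-k$ standard exponentials. The variable
$$(\xi+\xi')(T_{m,t}-a)=(1-a)\xi-a\xi'$$
has mean zero and variance $(m+1)v(a)$. The third absolute moments of its centered summands add up to $O((m+1)v(a))$. It is therefore within $O(1)$ of $\mathcal N(0,(m+1)v(a))$ in $d_1$.

By Cauchy–Schwarz, replacing the factor $\xi+\xi'$ by $m+1$ changes this variable by at most $1$ in $L^1$. Finally, $|a-t|\le1/m$, and the square roots of $v(a)/(m+1)$ and $v(t)/m$ differ by $O(1/m)$. ∎

Let $T^+$ have density $(m+2)b_{m+1,k}$. It has the law of $T_{m+2,t^+}$, where $t^+=(k+1)/(m+2)=t+O(1/m)$. Lemma 7 therefore gives
$$\langle\phi,\Delta K_{m,t}\rangle=-\frac{s_m(t)}{m+2}\,\mathsf E\phi(T^+),\qquad \mathsf P(|T^+-t|\ge r)\ll e^{-cmr^2}.\tag{5.3}$$

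**Lemma 8.** *For $j,l\ge0$, the averages of $e_{m+j}$ and of $e_{m+j}e_{m+l}-\gamma_{|j-l|}$ over each $J_k$ are $O((j+l+1)/m)$. Their integrals against a fixed Lipschitz function obey the same bound. Moreover,*
$$\gamma_0=v,\qquad\gamma_1(t)=-\min(t,1-t)^2,\qquad\lim_{j\to\infty}\int\phi\gamma_j=0\quad(\phi\in L^1).$$

*Proof.* Let $e(t,z)=\lceil z+t\rceil-\lceil z\rceil-t$. As a function of $z$ modulo one, this is the centered indicator of an arc of length $t$. Parseval's identity gives
$$\int_0^1e(t,z+jt)\,e(t,z+lt)\,dz=\gamma_{|j-l|}(t).$$
Two consecutive arcs overlap in length $(2t-1)_+$, so $\gamma_0(t)=t-t^2$ and $\gamma_1(t)=(2t-1)_+-t^2$. The limit in $j$ follows from the Riemann–Lebesgue lemma and uniform convergence of the series.

For $t=(k-1+z)/m\in J_k$, we have $e_{m+j}(t)=e(t,z+jt)$. Fix any $t_0\in J_k$. Replacing $t$ by $t_0$ in the last expression changes it by at most $1/m$, unless $z+jt_0$ or $z+(j+1)t_0$ lies within $(j+1)/m$ of an integer. These exceptional $z$ have measure $O((j+1)/m)$. Integrating over $z$ and averaging over $t_0$ proves the bounds on $J_k$. A Lipschitz function oscillates by $O(1/m)$ on $J_k$, which gives the remaining claim. ∎

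In Lemmas 9–11, $w\ge0$ is any fixed weight function, and $f,g$ stand for
$$f^w=\sum_xp(x)\pi(x)w(x)f_x,\qquad g^w=\sum_xp(x)\pi(x)w(x)^2f_x.$$
The objects $F,B,V,A_B,A_V,\beta_m,M_m$ are modified accordingly. Thus $\mathsf E[W_1\phi(Y_1)]=\int\phi f$ and $\mathsf E[W_1^2\phi(Y_1)]=\int\phi g$. The choice $w=w_0$ gives back the original objects.

**Lemma 9.** *Uniformly on $[0,1]$,*
$$\Delta\beta_m=-m^{-2}B+O(m^{-5/2}),\qquad\beta_m=m^{-1}B+O(m^{-3/2}).\tag{5.4}$$
*Consequently $\Delta\|\beta_m\|^2=-2A_Bm^{-3}+O(m^{-7/2})$. Furthermore,*
$$\begin{aligned}\Delta M_m&=\Delta\|\beta_m\|^2+\tfrac12A_Vn^{-1}m^{-3/2}+O(n^{-1}m^{-2}),\\ M_m&=\|\beta_m\|^2-A_Vn^{-1}m^{-1/2}+O(n^{-1}m^{-1}).\end{aligned}\tag{5.5}$$
*For $w=w_0$, we have $\|\beta_m\|\ge c/m$ for all $m$. The integer $m_F$ is finite, and $\Delta\|\beta_m\|^2\le-cm^{-3}$ for $m\ge m_F$. If $f$ is monotone, then $m_F=1$.*

*Proof.* Lemma 7(i) and a Taylor expansion of $f$ at $a_k$ give
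$$\Delta\beta_m=-\sum_{k=1}^mb_{m+1,k}\int_{J_k}s_mf=-m^{-2}\mathcal B_{m+1}B+O(m^{-3}),$$
where we used $B(0)=B(1)=0$. Since $B$ is Lipschitz, $\mathcal B_{m+1}B=B+O(m^{-1/2})$. Summing over degrees from $m$ to infinity completes (5.4).

Next,
$$M_m=\|\beta_m\|^2+\frac1n\Big\{\int g(t)\big(\|K_{m,t}\|^2-\|I_t\|^2\big)dt-\|\mathcal B_mF\|^2+\|F\|^2\Big\}.$$
Here $\Delta\|\mathcal B_mF\|^2\ll m^{-2}$, and $\Delta\|K_{m,t}\|^2=2\langle K_{m,t},\Delta K_{m,t}\rangle+\|\Delta K_{m,t}\|^2$. The function $K_{m,t}$ does not depend on $t\in J_k$, and $\int_{J_k}gs_m\ll m^{-2}$. By (5.3), the cross term therefore contributes $O(m^{-2})$ inside the braces.

For the square term, Stirling's formula gives, with $N=m+1$,
$$\|b_{N,k}\|^2=\frac{\binom{2k}k\binom{2N-2k}{N-k}}{(2N+1)\binom{2N}N}=\frac{1+O(1/\{mv(a_k)\})}{2m^{3/2}\sqrt{\pi v(a_k)}}.$$
Now $V$ has bounded variation and $\sum_kv(a_k)^{-1/2}\ll m$. Hence
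$$\int g(t)\|\Delta K_{m,t}\|^2dt=\sum_{k=1}^m\{g(a_k)+O(m^{-1})\}\frac{v(a_k)}m\|b_{N,k}\|^2=\tfrac12A_Vm^{-3/2}+O(m^{-5/2}).$$
This proves the first line of (5.5). The second follows by summation, since $M_m\to0$ as $m\to\infty$.

Let $w=w_0$, so that $A_B>0$. If $\beta_m=0$, then $\mathcal B_m$ fixes $F(y)-y$, which vanishes at both endpoints. Evaluating at a point of maximal modulus forces $F(y)\equiv y$, contrary to (A3). Together with (5.4), this gives the lower bound on $\|\beta_m\|$. The expansion of $\Delta\|\beta_m\|^2$ shows that $m_F$ is finite and gives the bound for $m\ge m_F$.

If $f$ is monotone, the integrals $\int_{J_k}s_m\{f-f(a_k)\}$ have a common sign and do not all vanish. Thus $|\beta_m|$ decreases strictly to zero on $(0,1)$, and $m_F=1$. ∎

Write $\omega_i=(W_i,Y_i)$ and $\mathbb G(\phi)=n^{-1/2}\sum_i\{W_i\phi(Y_i)-\int\phi f\}$. For a bounded symmetric kernel $H$, let $\bar h(\omega_1,\omega_2)$ be $W_1W_2H(Y_1,Y_2)$ centered in each argument, and put
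$$U(H)=n^{-2}\sum_{i\ne j}\bar h(\omega_i,\omega_j).$$
We say that $H$ has *size* $a$ if $|H(t,t')|\ll a\,e^{-cm(t-t')^2}$. Part (ii) of the next lemma follows the martingale method of Hall (1984).

**Lemma 10.** *Let $1\le m\le2n$.*

(i) *If $\|H\|_\infty\ll a$ and $\sup_t\int H(t,t')^2dt'\ll a^2m^{-1/2}$, then $U(H)\prec an^{-1}m^{-1/4}$. This applies whenever $H$ has size $a$.*

(ii) *Let $m\to\infty$, let $\phi=\phi_n$ be uniformly bounded, and let $H=H_n$ have size $m^{1/4}$. If*
$$\mathsf{Var}\,\mathbb G(\phi)+2\iint g(t)g(t')H(t,t')^2\,dt\,dt'\to\sigma^2,$$
*then $\mathbb G(\phi)+nU(H)\to\mathcal N(0,\sigma^2)$ in distribution.*

*Proof.* (i) Rosenthal's inequality, applied conditionally on $\omega_j$, gives for each fixed $r\ge2$
$$\Big\|\sum_{i<j}\bar h(\omega_i,\omega_j)\Big\|_{L^r}\ll a\sqrt n\,m^{-1/4}+a\ll a\sqrt n\,m^{-1/4}.$$
These sums are martingale differences in $j$. Burkholder's inequality gives $\|U(H)\|_{L^r}\ll an^{-1}m^{-1/4}$, and Markov's inequality concludes.

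(ii) Let $\bar\phi(\omega_j)=W_j\phi(Y_j)-\int\phi f$. The statistic is the sum of the martingale differences
$$d_j=n^{-1/2}\bar\phi(\omega_j)+\frac2n\sum_{i<j}\bar h(\omega_i,\omega_j).$$
The linear and quadratic parts are uncorrelated, and the centering terms in $\bar h$ are $O(m^{-1/4})$. So the total variance tends to $\sigma^2$. The first display of the proof gives $\sum_j\mathsf Ed_j^4\ll1/n$.

The conditional variance of $d_j$ is
$$n^{-1}\mathsf E\bar\phi^2+4n^{-3/2}\sum_{i<j}\alpha(\omega_i)+4n^{-2}\sum_{i,i'<j}\Psi(\omega_i,\omega_{i'}),$$
where $\alpha(\omega)=\mathsf E[\bar\phi(\omega_1)\bar h(\omega,\omega_1)]$ and $\Psi(\omega,\omega')=\mathsf E[\bar h(\omega,\omega_1)\bar h(\omega',\omega_1)]$. Both are centered in each argument, and
$$|\alpha|\ll m^{-1/4},\qquad|\Psi(\omega_i,\omega_{i'})|\ll e^{-cm(Y_i-Y_{i'})^2}+m^{-1/2}.$$
Each conditional variance thus has standard deviation $O(n^{-1}m^{-1/4}+n^{-3/2})$, so their sum tends to $\sigma^2$ in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) applies. ∎

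Let $H_m(t,t')=\langle R_{m,t},R_{m,t'}\rangle$. For real $m\ge1$, define its Gaussian counterpart by
$$\widetilde R_{m,t}(y)=\Phi\big((y-t)\sqrt{m/v(t)}\big)-I_t(y),\qquad\widetilde H_m(t,t')=\int_{\mathbb R}\widetilde R_{m,t}\widetilde R_{m,t'},$$
where $\Phi$ is the standard normal CDF. Write $\mathrm D=m\,\partial/\partial m$.

**Lemma 11.** *The kernels $H_m,\widetilde H_m,\mathrm D\widetilde H_m,\mathrm D^2\widetilde H_m$ have size $m^{-1/2}$, the kernel $\Delta H_m$ has size $m^{-1}$, and $\|H_m-\widetilde H_m\|_\infty\ll m^{-1}$. For fixed $j,l\ge0$, as $m\to\infty$,*
$$m^{5/2}\iint g(t)g(t')\,\Delta H_{m+j}\,\Delta H_{m+l}\to2\kappa_0\int gV\gamma_{|j-l|},\tag{5.6}$$
$$m^{3/2}\iint g(t)g(t')\,(\mathrm D\widetilde H_m)^2\to\kappa_1\int vgV.\tag{5.7}$$

*Proof.* The pointwise bound of Lemma 7(ii) also holds for $\widetilde R_{m,t}$. This gives the sizes of $H_m$ and $\widetilde H_m$, and Lemma 7(iii) bounds their difference. The size of $\Delta H_m$ follows from (5.3) and
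$$\Delta H_m(t,t')=\langle\Delta K_{m,t},R_{m,t'}\rangle+\langle R_{m+1,t},\Delta K_{m,t'}\rangle.\tag{5.8}$$

If $R,R'$ are distribution functions of signed measures with mass zero and finite first moments, then
$$\int_{\mathbb R}RR'=-\frac12\iint|y-y'|\,dR(y)\,dR'(y').\tag{5.9}$$
Put $h^2=v(t)/m$, $h'^2=v(t')/m$ and $Q(s)=s\,\Phi'((t-t')/s)$. For $\zeta$ standard normal, $\partial_s\mathsf E|a+s\zeta|=2\Phi'(a/s)$. Therefore (5.9) gives
$$\mathrm D\widetilde H_m(t,t')=\tfrac12\big\{Q(\sqrt{h^2+h'^2})-Q(h)-Q(h')\big\}.\tag{5.10}$$
Each argument $s$ satisfies $s^2\le1/(2m)$ and $\mathrm Ds=-s/2$. The sizes of $\mathrm D\widetilde H_m$ and $\mathrm D^2\widetilde H_m$ follow.

Let $\chi(z)=\Phi(z)-\Phi(z/\sqrt2)$. By (5.9) and direct integration,
$$\int_{\mathbb R}\chi^2=\kappa_0/\sqrt\pi,\qquad\int_{\mathbb R}\chi'^2=\kappa_1/\sqrt\pi.$$
Substitute $t'=t+hz$ in (5.6) and (5.7). By the size bounds, both rescaled integrands are dominated by $C\sqrt{v(t)}\,e^{-cv(t)z^2}$, which is integrable on $(0,1)\times\mathbb R$. For fixed $t$ and $z$, (5.10) gives $h^{-1}\mathrm D\widetilde H_m\to-\chi'(z)$. This proves (5.7).

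For (5.6), take $T^+$ independent of $T_{m,t'}$. By Lemma 7(iii),
$$\mathsf ER_{m,t'}(T^+)=\mathsf P(T_{m,t'}\le T^+)-\mathsf P(t'\le T^+)\to\chi(z).$$
Exchanging $t$ and $t'$ changes the limit to $-\chi(z)$. So (5.3) and (5.8) give
$$m\,\Delta H_{m+j}(t,t')=-\chi(z)\{e_{m+j}(t)-e_{m+j}(t')\}+o(1).$$
In the variable $z$, the intervals $J_k$ have length $1/(mh)\to0$. Lemma 8 and the continuity of $\gamma_{|j-l|}$ then give, for fixed $t$,
$$\int m^2\Delta H_{m+j}\,\Delta H_{m+l}\,dz=\frac{\kappa_0}{\sqrt\pi}\{e_{m+j}(t)e_{m+l}(t)+\gamma_{|j-l|}(t)\}+o(1).$$
Integrate against the continuous function $g^2\sqrt v$, and apply the averaging bounds of Lemma 8 once more. ∎

### 5.2 Expansion of the criterion

Let $\bar R_m=F_{n,m}-F_n$. Expanding the definition shows that $\mathrm{LSCV}(m)$ differs, by a quantity free of $m$, from
$$\Lambda_m=\|\bar R_m\|^2-\frac2{n-1}\langle F_n,\bar R_m\rangle+\frac2{n(n-1)}\sum_iW_i^2\langle I_{Y_i},R_{m,Y_i}\rangle.\tag{5.11}$$
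Put $Z_m=-\mathbb G(Be_m)$.

**Lemma 12.** *For both estimators, uniformly in $1\le m\le2n$,*
$$\Delta\Lambda_m=\Delta M_m+2n^{-1/2}m^{-2}Z_m+U(\Delta H_m)+O_\prec(m^{-1/4}\tau_m),\tag{5.12}$$
$$\Lambda_m=M_m+U(\widetilde H_m)+O_\prec(n^{-1/2}S_m),\tag{5.13}$$
*where the right-hand sides are computed with $w=w_0$.*

*Proof.* First fix any $w\ge0$ and compute both sides with it. Independence gives $\mathsf E\,\mathrm{LSCV}(m)=\mathsf E\|F_{n,m}-F\|^2-\|F\|^2$. The same holds with $\mathcal B_m$ replaced by the identity, so $\mathsf E\Lambda_m=M_m$. Centering the summands of $\bar R_m$ yields
$$\Lambda_m=M_m+2n^{-1/2}\mathbb G(\phi_m)+U(H_m)+r_m,\qquad\phi_m(t)=\langle\beta_m,R_{m,t}\rangle.$$
Here $r_m$ is the centered sum of $n^{-2}\sum_i\|W_iR_{m,Y_i}-\beta_m\|^2$ and the last two terms of (5.11).

We have $\int|R_{m,t}|\ll m^{-1/2}$ and $\int|\Delta K_{m,t}|\ll m^{-1}$. Changing one observation therefore changes $r_m$ by $O(n^{-2}m^{-1/2})$ and $\Delta r_m$ by $O(n^{-2}m^{-1})$. McDiarmid's inequality gives
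$$r_m\prec n^{-3/2}m^{-1/2}\le n^{-1/2}S_m,\qquad\Delta r_m\prec n^{-3/2}m^{-1}\ll m^{-1/4}\tau_m.$$

By Lemma 7(ii), (5.3) and (5.4), we have $\phi_m\ll m^{-2}$ and
$$\Delta\phi_m(t)=\langle\beta_{m+1},\Delta K_{m,t}\rangle+\langle\Delta\beta_m,R_{m,t}\rangle=-m^{-2}B(t)e_m(t)+O(m^{-5/2}).$$
Since $\mathbb G(\phi)\prec\|\phi\|_\infty$, this proves (5.12).

By Lemma 11, $|H_m-\widetilde H_m|\ll\min(m^{-1},m^{-1/2}e^{-cm(t-t')^2})$. Lemma 10(i) applies with $a=m^{-1}\log(2m)$ and gives $U(H_m-\widetilde H_m)\prec n^{-1}m^{-5/4}$. With (5.2), this proves (5.13).

It remains to treat $\widehat w$. For each fixed $w\ge0$, the expansions just proved show that
$$\Lambda_m(w)\prec S_m,\qquad\Delta\Lambda_m(w)\prec S_m/m+\tau_m.$$
Now $\Lambda_m(w)$ is a quadratic form in finitely many variables. Its coefficients are fixed linear combinations of its values at the unit vectors and their pairwise sums, so they obey the same bounds. By (5.1),
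$$\Lambda_m(\widehat w)-\Lambda_m(w_0)\prec n^{-1/2}S_m,$$
$$\Delta\Lambda_m(\widehat w)-\Delta\Lambda_m(w_0)\prec n^{-1/2}(S_m/m+\tau_m)\ll m^{-1/4}\tau_m.$$
Both differences fit in the stated remainders. ∎

### 5.3 Proofs of the asymptotic properties of the LSCV curve

*Proof of Proposition 1.* The remainder in (5.12) is $o_{\mathsf P}(\tau_m)$, because $m\ge n^{1/4}$. The kernel $(n\tau_m)^{-1}\Delta H_{m+j}$ has size $m^{1/4}$. Lemma 10(ii) thus applies to every finite linear combination of the normalized increments. By Lemma 8 and (5.6), the limiting covariance at lag $j$ is the limit of
$$4\tau_m^{-2}\Big\{n^{-1}m^{-4}\int gB^2\gamma_j+\kappa_0n^{-2}m^{-5/2}\int gV\gamma_j\Big\}.$$
This limit is $4(1+u^{3/4})^{-2}\int q_u\gamma_j$ if $u<\infty$, and $4\kappa_0\int q_\infty\gamma_j$ if $u=\infty$. ∎

*Proof of Theorem 2.* Let $\iota_m$ be the indicator of $\{\Delta\Lambda_m<0<\Delta\Lambda_{m+1}\}$, the event that $m+1$ is a strict local minimum. For $u'\in[0,\infty]$, let $\iota_j^{u'}$ be the indicator of $\{G_j<0<G_{j+1}\}$ for the Gaussian sequence with parameter $u'$. The bivariate normal orthant formula and the values of $\gamma_0,\gamma_1$ give $\mathsf E\iota_j^{u'}=\varrho(u')$. The function $\varrho$ is continuous on $[0,\infty]$.

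By Lemma 9, $\Delta M_m/\tau_m\ll\sqrt n/m+m^{-1/4}$. Fix $\varepsilon>0$ and an integer $J$. Applying Proposition 1 along subsequences on which $m/n^{2/3}$ converges, we obtain
$$\limsup_n\max_{\varepsilon N\le m\le N}\mathsf E\Big[\Big\{\frac1J\sum_{j=0}^{J-1}\iota_{m+j}-\varrho\Big(\frac m{n^{2/3}}\Big)\Big\}^2\Big]\le\sup_{u'}\mathsf{Var}\Big(\frac1J\sum_{j=0}^{J-1}\iota_j^{u'}\Big).\tag{5.14}$$

The autocorrelation function of $(G_j)$ is a convex combination of those for $u'=0$ and $u'=\infty$. By Lemma 8, it tends to zero uniformly in $u'$. So, if $j\to\infty$ while $u'$ converges, the standardized pairs $(G_0,G_1)$ and $(G_j,G_{j+1})$ converge jointly to independent pairs. Hence $\sup_{u'}|\mathsf{Cov}(\iota_0^{u'},\iota_j^{u'})|\to0$, and the right-hand side of (5.14) vanishes as $J\to\infty$.

Cut $[\varepsilon N,N]$ into blocks of length $J$. The sum of $(J/N)\varrho(m/n^{2/3})$ over their left endpoints tends to $\int_\varepsilon^1\varrho(us)\,ds$. Let $n\to\infty$, then $J\to\infty$, then $\varepsilon\to0$. ∎

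### 5.4 Proofs of the asymptotic properties of $m^\dagger$

*Proof of Theorem 3.* Let $m\le\sqrt n$. Lemmas 10 and 11 give $\sqrt n\,m^2U(\Delta H_m)\prec n^{-1/2}m^{3/4}\le m^{-1/4}$. Thus (5.12) becomes
$$\tfrac12\sqrt n\,m^2\Delta\Lambda_m=\tfrac12\sqrt n\,m^2\Delta M_m+Z_m+O_\prec(m^{-1/4}).\tag{5.15}$$
For $m_F\le m\le n^{1/4}$, the first term on the right is at most $-cn^{1/4}$ by Lemma 9, whereas $Z_m\prec1$. With probability tending to one, descent does not stop in this range.

Put $\mu_n=A_B\sqrt{n/(\Gamma\log n)}$. Uniformly for $n^{1/4}\le m\le\sqrt n$, Lemmas 9 and 8 give
$$\tfrac12\sqrt n\,m^2\Delta M_m=-\{1+o(1)\}\frac{\mu_n}m\sqrt{\Gamma\log n},\tag{5.16}$$
$$\mathsf{Cov}(Z_m,Z_{m+j})=\int gB^2\gamma_j+O\Big(\frac{j+1}m\Big).\tag{5.17}$$
In particular, $\mathsf{Var}\,Z_m\to\Gamma$. Fix $\varepsilon\in(0,1)$.

*Lower bound.* The summands of $Z_m$ are bounded, so Bernstein's inequality gives
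$$\mathsf P\{Z_m>(1+\varepsilon/2)\sqrt{\Gamma\log n}\}\le n^{-(1+\varepsilon/2)^2/2+o(1)}.$$
Take a union bound over at most $\sqrt n$ degrees. By (5.15) and (5.16), $\mathsf P\{m^\dagger\le(1-\varepsilon)\mu_n\}\to0$.

*Upper bound.* Let $d=\lfloor\sqrt n/\log^2n\rfloor$ and
$$m(l)=\lceil(1+\varepsilon)\mu_n\rceil+l\lceil\log n\rceil,\qquad1\le l\le d.$$
These degrees all equal $(1+\varepsilon+o(1))\mu_n$. Their mutual distances tend to infinity and are $o(\mu_n)$. By (5.17) and Lemma 8, the correlations between distinct $Z_{m(l)}$ are bounded by some $\rho_n\downarrow0$.

We use Proposition 2.1 of Chernozhukov et al. (2017) in the following form. Consider a normalized sum of $n$ independent centered vectors in $\mathbb R^d$, with uniformly bounded coordinates whose variances are bounded below. Its probabilities of rectangles differ from those of the Gaussian vector with the same covariance by $O((\log^7(dn)/n)^{1/6})$.

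By Slepian's inequality, the maximum of the standardized Gaussian vector is stochastically at least $\sqrt{\rho_n}\,\zeta_0+\sqrt{1-\rho_n}\max_{1\le l\le d}\zeta_l$, where the $\zeta_l$ are independent standard normals. Since $2\log d\sim\log n$, it follows that
$$\max_{1\le l\le d}Z_{m(l)}\ge\{1-o_{\mathsf P}(1)\}\sqrt{\Gamma\log n}.$$
By (5.15) and (5.16), some $\Delta\Lambda_{m(l)}$ is positive with probability tending to one. Hence $m^\dagger/\mu_n\to1$ in probability.

Finally, $\mathcal B_m$ contracts the supremum norm, so (5.1) gives
$$\sup_m\|F_{n,m}-F-\beta_m\|_\infty=O_{\mathsf P}(n^{-1/2}).\tag{5.18}$$
Together with (5.4), this yields $\|F_{n,m^\dagger}-F\|^2=\{1+o_{\mathsf P}(1)\}A_B/\mu_n^2$, which is the second claim. ∎

*Proof of Corollary 4.* Take $m=\lceil\varepsilon\sqrt n\rceil$ in Proposition 1. Then $(\Delta\Lambda_{m+j}/\tau_m)_j$ converges to $(G_j-2A_B/\varepsilon)_j$. The autocovariances of $(G_j)$ tend to zero. This Gaussian sequence is therefore ergodic, and its finite covariance matrices are nonsingular (Brockwell and Davis, 1991, Proposition 5.1.1). So it almost surely contains $L$ consecutive terms above $2A_B/\varepsilon$.

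The occurrence of such a run among the first $J$ terms is an open condition. Apply the portmanteau theorem and let $J\to\infty$ to get $\mathsf P(m_L^\dagger\le2\varepsilon\sqrt n)\to1$. As $\varepsilon$ is arbitrary, $m_L^\dagger=o_{\mathsf P}(\sqrt n)$. The claim follows from $\|\beta_m\|\ge c/m$ and (5.18). ∎

### 5.5 Proofs of the asymptotic properties of $m^\star$ and $m^\circ$

*Proof of Theorem 5.* Write $\theta=\theta(m)=\log(m/m_{\rm opt})$. Then
$$A_Bm^{-2}-A_Vn^{-1}m^{-1/2}=n^{-4/3}\psi(\theta),\qquad\psi(\theta)=\frac\lambda3\big(e^{-2\theta}-4e^{-\theta/2}\big),$$
and $\lambda n^{-4/3}=\frac34A_Vn^{-1}m_{\rm opt}^{-1/2}$. The unique minimum of $\psi$ is $\psi(0)=-\lambda$, and $\psi''(0)=\lambda$. Define
$$\theta_n=-\lambda^{-1}n^{4/3}\,U(\mathrm D\widetilde H_{m_{\rm opt}}).$$
Lemma 10 and (5.7) show that $\theta_n\prec n^{-1/6}$, and that $m_{\rm opt}^{1/4}\theta_n$ has the normal limit in the statement. The limit law will therefore follow from
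$$\theta(\widehat m)=\theta_n+O_\prec(n^{-2/9}).\tag{5.19}$$

*Local expansion.* Let $|\theta|\le1$. Summing the increments in Lemma 9 between $m_{\rm opt}$ and $m$ shows that, up to an additive constant,
$$n^{4/3}M_m=\psi(\theta)+O(n^{-1/3}|\theta|+n^{-2/3}).$$
By Taylor's formula, $\widetilde H_m-\widetilde H_{m_{\rm opt}}-\theta\,\mathrm D\widetilde H_{m_{\rm opt}}$ has size $\theta^2m^{-1/2}$. Its contribution to $n^{4/3}\Lambda_m$ is $O_\prec(n^{-1/6}\theta^2)$. Young's inequality and (5.13) now give
$$n^{4/3}\Lambda_m=C_n+\tfrac\lambda2(\theta-\theta_n)^2+O_\prec(|\theta|^3+n^{-1/2}),\tag{5.20}$$
where the random variable $C_n$ does not depend on $m$.

*Exhaustive search.* Fix a small $\varepsilon_0>0$. On an overwhelming event, the weights are bounded and the following statements hold.

- For $m\le\varepsilon_0n^{2/3}$, we have $\Lambda_m>0$. Indeed, $M_m\ge cS_m$ by Lemma 9, whereas $\Lambda_m-M_m\prec n^{-1/6}S_m$ by (5.2) and (5.13).
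- For all $m\ge n^{2/3}/\varepsilon_0$, formula (5.11) gives $\Lambda_m\ge-Cn^{-1}m^{-1/2}\ge-\frac12\lambda n^{-4/3}$.
- In between, $n^{4/3}\Lambda_m=\psi(\theta)+O_\prec(n^{-1/6})$.

Thus a minimizer exists, and $\theta^\star=\theta(m^\star)\prec n^{-1/12}$. In (5.20), compare $m^\star$ with the integer nearest to $m_{\rm opt}e^{\theta_n}$. This gives
$$(\theta^\star-\theta_n)^2\prec|\theta^\star|^3+n^{-1/2}\prec n^{-1/12}(\theta^\star-\theta_n)^2+n^{-1/2}.$$
Hence $\theta^\star-\theta_n\prec n^{-1/4}$, which implies (5.19) for $m^\star$.

*Cubes.* Let $m<m'$ be consecutive cubes in $[m_F,n]$, and put $\vartheta=\log(m'/m)\asymp m^{-1/3}$. The kernel $\widetilde H_{m'}-\widetilde H_m$ has size $\vartheta m^{-1/2}$, and $n^{-1/2}\ll n^{-1/6}\vartheta$. So (5.2) and (5.13) give
$$\Lambda_{m'}-\Lambda_m=M_{m'}-M_m+O_\prec(n^{-1/6}\vartheta S_m).\tag{5.21}$$

Set $\eta=n^{-3/20}$. By Lemma 9, for integers $l\ge1$,
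$$l\,\Delta M_l=n^{-4/3}\psi'(\theta(l))+O(l^{-1/2}S_l),\qquad n^{-4/3}|\psi'(\theta(l))|\ge c\min(1,|\theta(l)|)S_l.$$
Suppose that $l\ge m_F$, $|\theta(l)|\ge\eta/2$ and $n$ is large. Then $\Delta M_l$ has the sign of $\theta(l)$ and modulus at least $c\eta S_l/l$. This follows from the last display when $l$ exceeds a constant, and from the definition of $m_F$ otherwise.

When $|\theta(m)|\ge\eta$, summation over $m\le l<m'$ gives $|M_{m'}-M_m|\ge c\eta\vartheta S_m$. Since $3/20<1/6$, (5.21) shows that, on an overwhelming event, $\Lambda_{m'}-\Lambda_m$ has the sign of $\theta(m)$ for all such $m$.

When $|\theta(m)|<\eta$, we have $\vartheta\asymp n^{-2/9}$ and $\eta^3/\vartheta^2\asymp n^{-1/180}$. By (5.20),
$$\frac{n^{4/3}(\Lambda_{m'}-\Lambda_m)}{\lambda\vartheta}=\frac{\theta(m)+\theta(m')}2-\theta_n+O_\prec(n^{-1/180}\vartheta).$$
Consecutive midpoints differ by $\{1+o(1)\}\vartheta$. On an overwhelming event, these slopes therefore increase strictly, and they change sign within $O(n^{-2/9})$ of $\theta_n$. This proves unimodality, and also (5.19) for $m^\circ$. ∎

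*Proof of Corollary 6.* Let $|\theta(m)|\le1$. For fixed $w\ge0$, consider the quadratic form
$$\Xi_m(w)=\|\bar R_m\|^2+2\langle\bar R_m-\beta_m^w,F_n-F^w\rangle,$$
where $F^w(y)=\int_0^yf^w$ and $\beta_m^w=\mathcal B_mF^w-F^w$. Its mean is $M_m$, computed with $w$. As in Lemma 12, its centered part consists of three pieces:

- the linear term $2n^{-1/2}\mathbb G(\phi_m)\prec n^{-11/6}$;
- centered diagonal terms, which are $O_\prec(n^{-3/2})$ by Hoeffding's inequality;
- the term $U(H_m+H_m')$, where $H_m'(t,t')=\langle R_{m,t},I_{t'}\rangle+\langle I_t,R_{m,t'}\rangle$.

Lemma 7(ii) gives $|H_m'|\ll m^{-1/2}e^{-m(t-t')^2}+m^{-1}$, so Lemma 10(i) applies with $a=m^{-1/2}$. Therefore $\Xi_m(w)=M_m+O_\prec(n^{-3/2})$. The last step of the proof of Lemma 12 gives $\Xi_m(\widehat w)-\Xi_m(w_0)\prec n^{-11/6}$.

Now take $w=w_0$ or $w=\widehat w$, and put $E_n=F_n-F$. Then
$$\|F_{n,m}-F\|^2-\|E_n\|^2=\Xi_m(w)+2\langle\bar R_m-\beta_m^w,F^w-F\rangle+2\langle\beta_m^w,E_n\rangle.$$
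The middle term is a finite combination of centered averages. Its coefficients are $O_\prec(n^{-1/2})$, and the averaged variables are $O(1/m)$ by Lemma 7(ii). It is thus $O_\prec(n^{-1}m^{-1})$. Also $\beta_m^w=B/m+O_\prec(m^{-3/2})$. Consequently,
$$\|F_{n,m}-F\|^2-\|E_n\|^2=M_m+2m^{-1}\langle B,E_n\rangle+O_\prec(n^{-3/2}).$$

Each $\widehat w(x)$ is a ratio of sample means. A Taylor expansion therefore gives $\langle B,E_n\rangle=\bar a_n+O_\prec(n^{-1})$ for both estimators, where $\bar a_n$ is the sample mean of a fixed bounded centered function. Substitute $m=\widehat m$ and use (5.19) to obtain
$$\|F_{n,\widehat m}-F\|^2-\|E_n\|^2=-\lambda n^{-4/3}+2m_{\rm opt}^{-1}(1-\theta_n)\bar a_n+O_\prec(n^{-25/18}).$$
Every term is bounded by a power of $n$, so we may take expectations. We have $\mathsf E\bar a_n=0$. We also have $\mathsf E[\theta_n\bar a_n]=0$, because $\theta_n$ is a degenerate $U$-statistic. Since $25/18>4/3$, the proof is complete. ∎

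## References

Babu, G. J., Canty, A. J., & Chaubey, Y. P. 2002. Application of Bernstein polynomials for smooth estimation of a distribution and density function. *J. Statist. Plann. Inference*, **105**, 377–392.

Bowman, A., Hall, P., & Prvan, T. 1998. Bandwidth selection for the smoothing of distribution functions. *Biometrika*, **85**, 799–808.

Brockwell, P. J., & Davis, R. A. 1991. *Time Series: Theory and Methods*. 2nd edn. Springer.

Chernozhukov, V., Chetverikov, D., & Kato, K. 2017. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, **45**, 2309–2352.

Dutta, S. 2016. Distribution function estimation via Bernstein polynomial of random degree. *Metrika*, **79**, 239–263.

Erdős, L., Knowles, A., & Yau, H.-T. 2013. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, **14**, 1837–1926.

Gharbi, R., Jedidi, W., Khardani, S., & Ouimet, F. 2025. A Bernstein polynomial approach for the estimation of cumulative distribution functions in the presence of missing data. arXiv:2510.07235.

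Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, **38**, 1672–1689.

Hall, P. 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*, **14**, 1–16.

Hall, P., & Heyde, C. C. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Hall, P., & Marron, J. S. 1987. Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields*, **74**, 567–581.

Hall, P., & Marron, J. S. 1991. Local minima in cross-validation functions. *J. Roy. Statist. Soc. Ser. B*, **53**, 245–252.

Leblanc, A. 2012. On estimating distribution functions using Bernstein polynomials. *Ann. Inst. Statist. Math.*, **64**, 919–943.

Lyu, G., Ouimet, F., & Feng, C. 2026. Asymptotic properties of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178.

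Maillard, G. 2021. Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Morse, M., & Hedlund, G. A. 1940. Symbolic dynamics II. Sturmian trajectories. *Amer. J. Math.*, **62**, 1–42.

Ouimet, F. 2021. Asymptotic properties of Bernstein estimators on the simplex. *J. Multivariate Anal.*, **185**, 104784.

Park, B. U., & Marron, J. S. 1990. Comparison of data-driven bandwidth selectors. *J. Amer. Statist. Assoc.*, **85**, 66–72.

Temple, W. B. 1954. Stieltjes integral representation of convex functions. *Duke Math. J.*, **21**, 527–531.
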